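# The Critical Modulus $r\log^2 r$ for Saddle Solutions and Critical Values of Second Order Periodic Carathéodory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order periodic control system with a sublinear potential force is studied in the saddle point case. We ask how rough the force must be in order that no control makes the saddle solution unique. Let $\Omega(r)$ be the modulus of continuity of the force in the state variable, integrated over the period. If $\Omega(r)=o(r\log^2r)$ and the control acts nondegenerately on a set of times of positive measure, then almost every control has exactly one solution at the minimax level and a zero-dimensional set of critical values. On the other hand, each system of this type with a Lipschitz force has arbitrarily small perturbations, integrable in time and with $\Omega(r)=O(r\log^2r)$, after which *every* control has continuum many solutions at the minimax level and at all nearby levels. The threshold is located up to an absolute constant factor.

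2020 *Mathematics Subject Classification.* 34C25, 34H05, 49J35, 58E05.

*Key words and phrases.* periodic systems, saddle point theorem, Sard property, modulus of continuity, continuous dependence.

## 1. Introduction

The subject of this paper is the control system

$$\ddot x(t)=f(t,x(t),u(t)),\qquad f(t,x,v)=\big(F^1_x(t,x)\big)^Tv+F^2_x(t,x),\tag{1.1}$$

together with the conditions

$$x(0)=x(T),\qquad \dot x(0)=\dot x(T).\tag{1.2}$$

Here $x(t)\in\mathbb R^n$, the control $u$ takes values in a compact convex set $M\subset\mathbb R^m$, and the force is measurable in $t$ and sublinear in $x$. If the averaged potential tends to $-\infty$ fast enough, the Saddle Point Theorem gives a critical value $c_u$ of the action [18, 20]. Bartkiewicz and Majewski [3] showed that the set $S_u$ of solutions with action $c_u$ is upper semicontinuous in $u$. This becomes continuous dependence in the usual sense when the sets $S_u$ are singletons.

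For smooth forces one expects a small change of the control to make $S_u$ a singleton. In [3], however, the force is only continuous in $x$. We therefore ask: *can $S_u$ fail to be a singleton for every control, and at which regularity of the force does this begin?*

The answer is given by the modulus $r\log^2r$. Let $\Omega(r)$ be the integral over $[0,T]$ of the modulus of continuity of $f$ in $x$, and put

$$\Theta=n^2T\liminf_{r\to0}\frac{\Omega(r)}{r\log^2r}$$

(Definition 2.2 gives the local version that we use). Under the saddle point hypotheses of [3] we prove two theorems.

- If $\Theta<1/64$ and the control acts nondegenerately on a set of times of positive measure, then for almost every control $S_u$ is a singleton and the set of critical values has Hausdorff dimension at most $3\sqrt\Theta$ (Theorem 3.4).
- If the force is Lipschitz in $x$, an arbitrarily small perturbation of $F^2$ gives a system with $\Theta\le3\cdot10^5$ in which, for every control, each level near $c_u$ carries continuum many periodic solutions (Theorem 3.6).

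The modulus is therefore exact (Theorem 4.1), and so is the order $1/(n^2T)$ of the critical constant. We do not determine the best numerical constant. Our perturbation is smooth in $x$ for each $t$ but is not continuous in $t$, and we make no claim of sharpness among autonomous forces.

For minimizers, generic uniqueness comes from concavity of the minimal value, as in Mañé [11] and Bernard [5], and there is no such threshold (Remark 3.8). For other critical points the usual tool is transversality. It gives generic or prevalent nondegeneracy of periodic solutions of smooth systems [12, 15]. It also gives almost everywhere uniqueness of the minimax point in the theory of graph selectors [17]. Amorim, Oh and Oliveira dos Santos [1] obtain a weaker kind of selector for Lipschitz Lagrangian submanifolds. Theorem 3.4 goes below Lipschitz regularity and covers nowhere differentiable forces, for which no linearized equation exists.

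For a single function, failure of Sard's theorem goes back to Whitney [21] and, in infinite dimension, to Kupka [9]; see [4] for a refined positive result. The closest precursor of Theorem 3.6 that we know is due to Buczolich [6]. He constructed a $C^1$ function of two variables whose tangent planes fill an open set, so that an interval of critical values survives an open set of linear perturbations. In Theorem 3.6 the interval contains the minimax value and survives all controls, although the force is Lipschitz up to a logarithmic factor and the Cauchy problem is uniquely solvable. We are not aware of an earlier regularity threshold for either phenomenon in periodic problems.

Several ideas in the proofs are borrowed. Random perturbations combined with box counting come from the theory of prevalence [8, 19]. The gain of a square root in Gronwall's inequality for second order equations is well known, for instance in kinetic theory [14]. Labelling solutions by sequences of potential wells is the anti-integrability idea of Aubry and Abramovici [2]. The new point is that one further binary digit of the action can be prescribed, for all controls at once, by one short pulse. The $i$-th pulse has wells of width about $2^{-i}$ and stiffness about $i$, and summing the stiffnesses over $i\lesssim|\log r|$ produces $\log^2r$.

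## 2. Formulation of the problem

We work in the space $H^1_T$ of $T$-periodic $H^1$ functions with values in $\mathbb R^n$, with the Hilbert norm $\|x\|^2=\|x\|_{L^2}^2+\|\dot x\|_{L^2}^2$. We write $x=\bar x+\tilde x$, where $\bar x$ is the mean of $x$, and identify constant functions with vectors. Let $\mathcal U$ be the set of measurable $u\colon[0,T]\to M$. On $\mathcal U$ the weak topologies of the spaces $L^p$, $p<\infty$, and the weak-$*$ topology of $L^\infty$ agree and are compact and metrizable. The action is

$$\varphi_u(x)=\int_0^T\Big(\tfrac12|\dot x|^2+\langle F^1(t,x),u\rangle+F^2(t,x)\Big)dt.$$

The following hypotheses are equivalent to those of the saddle point case in [3], and are in force throughout.

**(A1)** $F^1\colon[0,T]\times\mathbb R^n\to\mathbb R^m$ and $F^2\colon[0,T]\times\mathbb R^n\to\mathbb R$ are measurable in $t$ and $C^1$ in $x$, and $F^i(\cdot,0)\in L^1$.

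**(A2)** $|F^i_x(t,x)|\le g(t)(|x|^\alpha+1)$ for some $g\in L^1$ and $\alpha\in[0,1)$.

**(A3)** $|a|^{-2\alpha}\varphi_u(a)\to-\infty$ as $|a|\to\infty$, $a\in\mathbb R^n$, uniformly in $u\in\mathcal U$.

Each of the two main theorems needs one more hypothesis.

**(A4)** $M$ has nonempty interior, and for all $t$ in a set $E$ of positive measure the map $F^1(t,\cdot)$ is injective and $F^1_x(t,\cdot)$ has rank $n$ everywhere.

**(A5)** $|f(t,x,v)-f(t,y,v)|\le L(t)|x-y|$ for all $x,y\in\mathbb R^n$ and $v\in M$, where $L\in L^1$.

For instance, the condition on $F^1$ in (A4) holds for an additive force, $F^1(t,x)=x$, even if it is switched on only for a short time.

By (A2) and the inequalities of Sobolev and Young, there is a function $P(a)=C(1+|a|^{2\alpha})$ such that

$$\int_0^T|f(t,\bar x+\theta\tilde x,u)|\,|\tilde x|\,dt\le\tfrac14\|\dot x\|_{L^2}^2+P(\bar x)\qquad(0\le\theta\le1,\ u\in\mathcal U).$$

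It follows that

$$\tfrac14\|\dot x\|_{L^2}^2-P(\bar x)\le\varphi_u(x)-\varphi_u(\bar x)\le\tfrac34\|\dot x\|_{L^2}^2+P(\bar x)\le\varphi_u'(x)\tilde x+2P(\bar x).\tag{2.1}$$

In particular $\beta=\inf\{\varphi_u(x):u\in\mathcal U,\ \bar x=0\}$ is finite. Using (A3), fix $R>0$ with

$$\beta_0:=\sup\{\varphi_u(a):u\in\mathcal U,\ |a|=R\}<\beta.\tag{2.2}$$

Let $\Gamma$ be the set of continuous maps from $\{a\in\mathbb R^n:|a|\le R\}$ to $H^1_T$ that are the identity on $|a|=R$. Put

$$c_u=\inf_{\gamma\in\Gamma}\max\varphi_u\circ\gamma,\qquad S_u=\{x:\varphi_u'(x)=0,\ \varphi_u(x)=c_u\},$$

and let $\mathcal A_u$ be the set of all critical values of $\varphi_u$. We use the following known facts; see [13, 18, 20] and [3, Theorem 3.4(a)].

**Proposition 2.1.** *For each $u\in\mathcal U$ the functional $\varphi_u$ is $C^1$, its critical points are the solutions of* (1.1)–(1.2)*, $c_u\ge\beta$, and $S_u\ne\emptyset$.*

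**Definition 2.2.** For $0<\rho\le\infty$ let

$$\omega_\rho(t,r)=\sup\{|f(t,x,v)-f(t,y,v)|:v\in M,\ |x|,|y|\le\rho,\ |x-y|\le r\},$$

$$\Omega_\rho(r)=\int_0^T\omega_\rho(t,r)\,dt,\qquad\Theta=n^2T\sup_{\rho<\infty}\liminf_{r\to0}\frac{\Omega_\rho(r)}{r\log^2r}.$$

Subdividing a segment gives

$$\omega_\rho(t,r')\le(1+r'/r)\,\omega_\rho(t,r).\tag{2.3}$$

**Definition 2.3.** Let $J$ run over the dyadic subintervals of $[0,T]$. Let $\xi=(\xi_J)$ be independent random vectors, uniformly distributed in $[-1,1]^m$, and put

$$u_\xi=u_0+\sigma\sum_J|J|\,\xi_J\mathbf 1_J.\tag{2.4}$$

A property holds for *almost every control* if it holds almost surely for $u_\xi$ whenever $u_0\in\mathcal U$ and $\sigma>0$ are such that all $u_\xi$ lie in $\mathcal U$.

This is a form of prevalence [8]. The map $\xi\mapsto u_\xi$ is continuous from a compact product space to $L^\infty$, and $\|u_\xi-u_0\|_\infty\le2\sigma T\sqrt m$. If $M$ has an interior point, we can move any control slightly towards that point and then take $\sigma$ small. A property of almost every control therefore holds on an $L^\infty$-dense subset of $\mathcal U$.

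## 3. Uniqueness and nonuniqueness of saddle solutions

We begin with two lemmas. Part (c) of the first is essentially [3, Theorem 3.4(c)].

**Lemma 3.1.** *There is a closed ball $B\subset H^1_T$ with the following properties.*

(a) *For all $u\in\mathcal U$ we have $S_u\subset B$, and $c_u$ is unchanged if only maps $\gamma$ with values in $B$ are allowed.*

(b) $|c_u-c_v|\le\sup_B|\varphi_u-\varphi_v|\le C\|u-v\|_\infty$ *for $u,v\in\mathcal U$.*

(c) *If $u_k\to u$ weakly and $x_k\in S_{u_k}$, then a subsequence of $(x_k)$ converges in $C^1$ to an element of $S_u$.*

*Proof.* By (A3) there is $R_1>R$ such that $\varphi_u(a)+2P(a)<\beta$ for $|a|\ge R_1$ and all $u$. Then (2.1) shows that

$$|\bar x|\ge R_1,\quad\varphi_u(x)\ge\beta\quad\Longrightarrow\quad\varphi_u'(x)\tilde x>0.\tag{3.1}$$

Let $\beta_1=\sup\{\varphi_u(a):u\in\mathcal U,\ |a|\le R\}$, so that $c_u\le\beta_1$. By (2.1), one ball $B$ contains all the sets $\{|\bar x|\le R_1+1,\ \varphi_u\le\beta_1+1\}$. By (3.1) it contains $S_u$.

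Define a continuous map $\Pi$ by

$$\Pi x=\bar x+\min(1,R_1+1-|\bar x|)\,\tilde x\quad\text{if }|\bar x|\le R_1+1,$$

and by $\Pi x=(R_1+1)\bar x/|\bar x|$ otherwise. If $|\bar x|\ge R_1$, then by (3.1) the function $\theta\mapsto\varphi_u(\bar x+\theta\tilde x)$ has a positive derivative at each $\theta\in[0,1]$ where its value is at least $\beta$. Hence $\varphi_u(\Pi x)\le\max(\beta,\varphi_u(x))$ for all $x$. Replacing nearly optimal maps $\gamma$ by $\Pi\circ\gamma$ proves (a), and (b) follows.

In (c) we have $|\ddot x_k|\le Cg$, so a subsequence converges in $C^1$ to a solution $x$ for the control $u$. The set $\{F^1(\cdot,y(\cdot)):y\in B\}$ is relatively compact in $L^1$, so $\varphi_{u_k}\to\varphi_u$ uniformly on $B$. By (b), $\varphi_u(x)=c_u$. □

**Lemma 3.2.** *Let $r,A>0$. Suppose that $y\in W^{2,1}$ satisfies $|\ddot y|\le a(t)(r+|y|)$ on an interval of length at most $\tau$, where $\int a\le A$. Put $\mu=\sqrt{A/\tau}$ and $z=r+|y|+|\dot y|/\mu$. Then $\max z\le e^{2\sqrt{A\tau}}\min z$.*

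*Consequently, if $\Theta<\infty$, solutions of the Cauchy problem for* (1.1) *are unique.*

*Proof.* The first claim follows from $|\dot z|\le(\mu+a/\mu)z$.

Let $y$ be the difference of two solutions that are bounded by $\rho$ and have the same Cauchy data. There is $K$ such that $\Omega_\rho(r)\le Kr\log^2r$ along a sequence $r\to0$. By (2.3) we may take $a=\omega_\rho(\cdot,r)/r$ and $A=K\log^2r$. This gives $|y|\le r^{1-2\sqrt{K\tau}}$, so $y=0$ on an interval of fixed length $\tau<1/(4K)$. We then iterate. □

### 3.1. The case of forces below the threshold

Fix a family (2.4) and a finite $\rho>0$. Single out one scalar coordinate $s$ of $\xi$ and write $\xi=(s,\zeta)$.

Given a time $t_*$, a closed cube $Q\subset\mathbb R^{2n}$ and a closed interval $\Sigma\subset[-1,1]$, let $Z_{Q,\Sigma}(\zeta)$ be the set of pairs $(s,x)$ such that $s\in\Sigma$, $x$ is a periodic solution for $u_{(s,\zeta)}$, and

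$$\|x\|_\infty\le\rho,\qquad(x(t_*),\dot x(t_*))\in Q.$$

Such solutions satisfy $|\ddot x|\le Cg$ and $|\dot x|\le C$. By the Arzelà–Ascoli theorem, $\{\zeta:Z_{Q,\Sigma}(\zeta)\neq\emptyset\}$ is compact.

**Lemma 3.3.** *Assume* (A4)*, and let $2\sqrt\Theta/n<\varepsilon<1$. There are arbitrarily small $r>0$, and for each of them a time $t_*$, such that for all cubes $Q$ of side $r$ and all $\Sigma$ of length at most $r$:*

(a) *if $(s,x),(s',x')\in Z_{Q,\Sigma}(\zeta)$ and $u'=u_{(s',\zeta)}$, then $|\varphi_{u'}(x)-\varphi_{u'}(x')|\le r^{2-2\varepsilon}$;*

(b) $\mathbb P\big(Z_{Q,\Sigma}(\zeta)\ne\emptyset\big)\le r^{2n(1-\varepsilon)}$.

*Proof.* Choose $K>\Theta/(n^2T)$ and $\varepsilon_0$ with $2\sqrt{KT}<\varepsilon_0<\varepsilon$. Write

$$\ell=|\log r|,\qquad\delta=r^{1-\varepsilon_0},\qquad b=(F^1_x)^T.$$

We let $r\to0$ along a sequence on which $\Omega_\rho(r)\le Kr\ell^2$. All estimates are uniform in $Q$, $\Sigma$ and $\zeta$, and functions of $t$ are extended periodically.

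*First step.* In (a) the two controls differ by at most $Cr$. By (2.3), $y=x-x'$ satisfies

$$|\ddot y|\le\big(\omega_\rho(t,r)/r+Cg(t)\big)(r+|y|),\qquad|y(t_*)|+|\dot y(t_*)|\le Cr.\tag{3.2}$$

Lemma 3.2 with $A=K\ell^2+C$ gives, for any $t_*$ and small $r$,

$$|y|+|\dot y|\le C\ell\,r^{1-2\sqrt{KT}}\le\delta.\tag{3.3}$$

Since $x'$ is a critical point of $\varphi_{u'}$,

$$|\varphi_{u'}(x)-\varphi_{u'}(x')|\le\tfrac12T\delta^2+\delta\,\Omega_\rho(\delta)\le C\ell^2\delta^2\le r^{2-2\varepsilon}.$$

*Second step.* We choose $t_*$. The map $t\mapsto b(t,\cdot)$ is Bochner integrable with values in the continuous functions on $\{|x|\le\rho\}$. Fix a Lebesgue point $t_0\in E$ of this map. Let $J\ni t_0$ be a dyadic interval of length $\tau\in(\ell^{-3}/2,\ell^{-3}]$, with halves $J_1,J_2$, and let $t_*$ be its right endpoint. For small $r$, $s$ is not a coordinate of $\xi_{J_1}$ or $\xi_{J_2}$.

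We may assume that $Q$ contains a point whose position component $a$ satisfies $|a|\le\rho$. By (A4) and compactness, some $n$ columns of $b(t_0,a)$ form a matrix $V$ with $|V^{-1}|\le C$. Every solution occurring in $Z_{Q,\Sigma}$ satisfies $|x-a|\le C(\tau+r)$ on $J$. Hence

$$\int_J|b(t,x(t))-b(t_0,a)|\,dt=o(\tau).\tag{3.4}$$

*Third step.* Freeze all coordinates of $\zeta$ except the $2n$ coordinates of $\xi_{J_1},\xi_{J_2}$ that correspond to the chosen columns. Take two values of the free coordinates for which $Z_{Q,\Sigma}$ is nonempty, with solutions $x,x'$, and put $y=x-x'$.

Inequality (3.2) still holds on $[t_*,t_*+T-\tau]$. So (3.3) holds there and, by periodicity, at both endpoints of $J$. On $J$ we write

$$\ddot y=Vv+e,$$

where $v$ is the difference of the controls caused by the free coordinates. It equals a constant $v_i\in\mathbb R^n$ on $J_i$. Put $\Delta=\max(|v_1|,|v_2|)$ and $\mathcal E=\int_J|e|$. From (2.3) and (3.4), and then by integrating $\ddot y$ twice, we get

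$$\mathcal E\le o(\tau)\Delta+C\ell^2\big(r+\max_J|y|\big),\qquad\max_J|y|\le2\delta+\tau(C\tau\Delta+\mathcal E).$$

As $\tau\ell^2\to0$, these inequalities give $\mathcal E\le o(\tau)\Delta+C\ell^2\delta$.

Let $\chi$ be the affine function with mean $1$ on $J_i$ and mean $0$ on the other half. Then $|\chi|\le3/2$ and $|\dot\chi|=2/\tau$ on $J$, and

$$\tfrac\tau2Vv_i=\big[\dot y\chi-y\dot\chi\big]_{t_*-\tau}^{t_*}-\int_Je\chi.$$

Thus $\tau\Delta\le C\delta/\tau+o(\tau)\Delta$, and so $\Delta\le C\delta\tau^{-2}$. By (2.4), the two values of the free coordinates differ by at most $C\delta\tau^{-3}\le r^{1-\varepsilon}$. All values for which $Z_{Q,\Sigma}\neq\emptyset$ therefore lie in one cube of side $r^{1-\varepsilon}$ in $\mathbb R^{2n}$. Fubini's theorem gives (b). □

**Theorem 3.4.** *If*

(1) *the system satisfies* (A1)–(A4),

(2) $\Theta<1/64$,

*then*

(a) $\dim_H\mathcal A_u\le3\sqrt\Theta$ *for almost every control,*

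(b) *$S_u$ is a singleton for almost every control,*

(c) *the controls for which $S_u$ is a singleton $\{x_u\}$ form an $L^\infty$-dense set that is $G_\delta$ in the weak topology; for such $u$, if $u_k\to u$ weakly and $x_k\in S_{u_k}$, then $x_k\to x_u$ in $C^1$.*

*Proof.* We take $r$ and $t_*$ from Lemma 3.3. The possible values of $(x(t_*),\dot x(t_*))$ are covered by at most $Cr^{-2n}$ cubes of side $r$.

*First step.* Apply Lemma 3.3 with $\Sigma$ a single point and integrate in $s$. The expected number of cubes occupied by solutions for $u_\xi$ with $\|x\|_\infty\le\rho$ is at most $Cr^{-2n\varepsilon}$. The actions of the solutions in one cube form a set of diameter at most $r^{2-2\varepsilon}$.

If $\vartheta>n\varepsilon/(1-\varepsilon)$, the expected sum of the $\vartheta$-th powers of these bounds tends to zero. By Fatou's lemma the corresponding critical values almost surely have zero $\vartheta$-dimensional Hausdorff measure. Letting $\rho\to\infty$ and $\varepsilon\downarrow2\sqrt\Theta/n<1/4$ along sequences proves (a).

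*Second step.* Fix $\rho$ so large that all elements of all $S_u$ are bounded by $\rho$. Since $2\sqrt\Theta/n<1/(4n)$, we may take $\varepsilon<1/(2n+2)$.

Write $u_{(s,\zeta)}=u_{(0,\zeta)}+s\eta$, and put

$$c(s)=c_{u_{(s,\zeta)}},\qquad p(x)=\int_0^T\langle F^1(t,x),\eta\rangle\,dt.$$

For $k\in\mathbb N$ let $A_k$ be the set of $(s,\zeta)$ for which some $x\in S_{u_{(s,\zeta)}}$ satisfies

$$|c(s')-c(s)-(s'-s)p(x)|\ge|s'-s|/k\quad\text{for all }s'\in[-1,1]\text{ with }|s'-s|<1/k.\tag{3.5}$$

This set is closed by Lemma 3.1. We show that it is null.

Let $r<1/k$, and cover $[-1,1]$ by at most $C/r$ intervals $\Sigma$ of length at most $r$. Suppose that $(s,x),(s',x')\in Z_{Q,\Sigma}(\zeta)$ are two pairs as in the definition of $A_k$. For $u'=u_{(s',\zeta)}$ we have

$$\varphi_{u'}(x')=c(s'),\qquad\varphi_{u'}(x)=c(s)+(s'-s)p(x).$$

By (3.5) and Lemma 3.3(a), $|s-s'|\le kr^{2-2\varepsilon}$. Hence each nonempty $Z_{Q,\Sigma}(\zeta)$ contributes a set of diameter at most $kr^{2-2\varepsilon}$ to the section of $A_k$ over $\zeta$. Lemma 3.3(b) now gives

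$$\mathbb P(A_k)\le Cr^{-2n-1}\cdot r^{2n(1-\varepsilon)}\cdot kr^{2-2\varepsilon}=Ck\,r^{1-(2n+2)\varepsilon}\longrightarrow0.$$

*Third step.* By Lemma 3.1(b), $c$ is Lipschitz, so $c'(s)$ exists almost surely. If it exists and differs from $p(x)$ for some $x\in S_{u_\xi}$, then $\xi\in A_k$ for large $k$. Thus almost surely $p$ is constant on $S_{u_\xi}$.

This applies to each of the countably many coordinates of $\xi$. So, almost surely, any two $x,x'\in S_{u_\xi}$ satisfy

$$\int_JF^1(t,x)\,dt=\int_JF^1(t,x')\,dt\quad\text{for every dyadic }J.$$

By (A4), $x=x'$ almost everywhere on $E$. At an accumulation point of $\{x=x'\}$ both the positions and the velocities agree, and Lemma 3.2 gives $x=x'$. This proves (b).

By Lemma 3.1(c), the sets $\{u:\operatorname{diam}S_u\ge1/k\}$ are weakly closed. Assertion (c) follows from this, from (b), and from Lemma 3.1(c) once more. □

### 3.2. The case of forces at the threshold

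We first find almost critical points just below the minimax level.

**Lemma 3.5.** *Assume* (A5)*. There are constants $C_0,\rho_0$ such that for all $u\in\mathcal U$ and $0<\varepsilon\le\min(1,(\beta-\beta_0)/2)$ some $z\in H^1_T$ satisfies*

$$\|z\|\le\rho_0,\qquad\varphi_u(z)=c_u-\varepsilon,\qquad\|\nabla\varphi_u(z)\|\le C_0\sqrt\varepsilon.$$

*Proof.* By (A5) the gradients $\nabla\varphi_u$ have a common Lipschitz constant $\Lambda$. Let $\chi\colon\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,c_u-2\varepsilon]$ and to $1$ on $[c_u-\varepsilon,\infty)$. The map $\Psi(x)=x-\Lambda^{-1}\chi(\varphi_u(x))\nabla\varphi_u(x)$ satisfies

$$\varphi_u(\Psi(x))\le\varphi_u(x)-\frac{\chi(\varphi_u(x))}{2\Lambda}\|\nabla\varphi_u(x)\|^2.$$

Take $\gamma\in\Gamma$ with values in $B$ and $\max\varphi_u\circ\gamma\le c_u+\varepsilon$. By (2.2), $\Psi\circ\gamma\in\Gamma$. On its connected image $\varphi_u$ takes a value $\ge c_u$ and a value $\le c_u-2\varepsilon$. So $\varphi_u(z)=c_u-\varepsilon$ for some $z=\Psi(x)$ with $x$ in the image of $\gamma$.

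Then $\varphi_u(x)\ge c_u-\varepsilon$, so $\chi(\varphi_u(x))=1$ and $\|\nabla\varphi_u(x)\|^2\le4\Lambda\varepsilon$. Finally, $\|z-x\|\le2\sqrt{\varepsilon/\Lambda}$ and $\|\nabla\varphi_u(z)\|\le2\|\nabla\varphi_u(x)\|$. □

A superscript $W$ will refer to the system in which $F^2$ is replaced by $F^2+W$.

**Theorem 3.6.** *If*

(1) *the system satisfies* (A1)–(A3) *and* (A5),

(2) *$\eta>0$ and $\theta\in(0,1)$,*

*then there are $\nu>0$ and a function $W(t,x)\ge0$, measurable in $t$ and $C^\infty$ in $x$, such that*

(a) $\int_0^T\|W(t,\cdot)\|_{C^{1,\theta}(\mathbb R^n)}\,dt\le\eta$*, and the perturbed system satisfies* (A1)–(A3) *and* (2.2),

(b) $\displaystyle\limsup_{r\to0}\frac{\Omega^W_\infty(r)}{r\log^2r}\le\frac{3\cdot10^5}{n^2T}$,

(c) *for every $u\in\mathcal U$ and every $\lambda$ with $|\lambda-c_u^W|\le\nu$, the functional $\varphi^W_u$ has continuum many critical points with value $\lambda$.*

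*In particular, for every control $S_u^W$ is uncountable and $\mathcal A_u^W$ contains an interval.*

*Proof.* Put $L_0=\|L\|_{L^1}+T$ and fix an integer $N\ge4TL_0$. The construction uses a large number $\kappa\ge4L_0$ and a small number $d>0$, chosen in this order. Constants $C$ may depend on the original system, on $N$ and on $\theta$. They do not depend on $\kappa$, $d$, $u$, $\lambda$ or the choices made below.

*First step: the perturbation.* For $i\ge1$ let $j(i)=\lceil i/n\rceil$. Let $e_i$ be the coordinate vector of $\mathbb R^n$ whose number is congruent to $i$ modulo $n$, and write $x^i=\langle x,e_i\rangle$. Put

$$i_0=nN+1,\qquad s_j=13j/T,\qquad d_i=4^{i_0-i}d\quad(i\ge i_0),$$

and

$$\kappa_i=\kappa,\quad r_i=\sqrt{d/\kappa}\quad(i\le i_0);\qquad\kappa_i=10^4s_{j(i)},\quad r_i=\tfrac15\sqrt{d_i/s_{j(i)}}\quad(i>i_0).$$

For $i>i_0$ we then have

$$\kappa_ir_i^2=400\,d_i,\qquad\kappa_ir_i\le C\sqrt{id}\;2^{-i}.\tag{3.6}$$

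We choose disjoint closed intervals $I_j\subset(0,T)$ of positive length. For $j\le N$, $I_j$ is centred at $t_j=(j-\frac12)T/N$. For $j>N$, take an open interval $G_j\subset(0,T)$ of length $T/(2j)$ that misses $I_1,\dots,I_{j-1}$, and place $I_j$ in its middle third. We require $|I_j|\le2^{-j-1}T/N$, so the total length is at most $T/2$ and $G_j$ always exists. We also take the intervals so short that

$$\|x\|\le\rho_0+1\quad\Longrightarrow\quad\operatorname{osc}_{I_{j(i)}}x\le r_i/100\quad\text{for all }i.\tag{3.7}$$

This is possible because the oscillation on $I_j$ is at most $|I_j|^{1/2}\|x\|$.

Fix a smooth $1$-periodic function $w$ with $w(s)=s^2/2$ for $|s|\le1/4$, and with $0\le w\le1$, $|w'|\le1$, $|w''|\le2$. Define

$$W=\sum_{i\ge1}W_i,\qquad W_i(t,x)=\frac{\mathbf 1_{I_{j(i)}}(t)}{|I_{j(i)}|}\,\kappa_ir_i^2\,w(x^i/r_i).$$

For each $t$ at most $n$ terms are nonzero. By (3.6), $\sum_i\kappa_ir_i^2\le\nu:=(i_0+134)d$. Hence

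$$0\le\varphi_u^W-\varphi_u\le\nu,\qquad c_u\le c_u^W\le c_u+\nu.\tag{3.8}$$

For small $d$ the integral in (a) is at most $C\sum_i\kappa_ir_i^{1-\theta}$, which tends to $0$ with $d$. Together with (3.8), this gives (a).

For $t\in I_j$ and $j>N+1$, the Hessian of $W(t,\cdot)$ is diagonal and has norm at most $2\cdot10^4s_j/|I_j|$. Use this bound for $j\le k$, and the bound on $|w'|$ for $j>k$. With a constant $C'$ independent of $r$ and of $k>N+1$, we obtain

$$\Omega^W_\infty(r)\le C'r+\frac{1.3\cdot10^5}{T}\,k(k+1)\,r+2\sum_{i>nk}\kappa_ir_i.$$

Take $k=\lceil|\log r|/(n\log2)\rceil$. By (3.6) the last sum is $O(r|\log r|^{1/2})$. Since $1.3/\log^22<3$, (b) follows.

*Second step: a convex model.* Fix $u$ and $\lambda$ as in (c). By (3.8), $c_u-\nu\le\lambda\le c_u+2\nu$. We shall choose points $y_i\in r_i\mathbb Z$ and study the functionals

$$q_i(x)=\frac{\kappa_i}{2|I_{j(i)}|}\int_{I_{j(i)}}(x^i-y_i)^2\,dt,\qquad\psi_l=\varphi_u+\sum_{i\le l}q_i.$$

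Note that $q_i(x)=\int_0^TW_i(t,x)\,dt$ whenever $|x^i-y_i|\le r_i/4$ on $I_{j(i)}$.

By (A5),

$$\Big|\varphi_u(x+h)-\varphi_u(x)-\varphi_u'(x)h-\tfrac12\|\dot h\|_{L^2}^2\Big|\le\tfrac12\|L\|_{L^1}\|h\|_\infty^2.\tag{3.9}$$

Let $\mathcal N(h)=\sum_{j\le N}|I_j|^{-1}\int_{I_j}|h|^2$. Then $\|h\|_\infty^2\le2\mathcal N(h)+(2T/N)\|\dot h\|_{L^2}^2$. Our choice of $N$ and $\kappa$ gives $L_0\|h\|_\infty^2\le\frac\kappa2\mathcal N(h)+\frac12\|\dot h\|_{L^2}^2$, and so

$$\varphi_u(x+h)-\varphi_u(x)-\varphi_u'(x)h+\tfrac\kappa4\mathcal N(h)\ge\tfrac14\|h\|^2.\tag{3.10}$$

The quadratic part of $\sum_{i\le nN}q_i$ is $\frac\kappa2\mathcal N$. Hence for $l\ge nN$ the functional $\psi_l$ is strongly convex. It has a unique minimizer $x_l$, and with $\mu_l=\psi_l(x_l)$,

$$\psi_l(x)\ge\mu_l+\tfrac14\|x-x_l\|^2.\tag{3.11}$$

Take $z$ from Lemma 3.5 with $\varepsilon=2\nu$. For $i\le nN$ let $y_i$ be a point of $r_i\mathbb Z$ nearest to $z^i(t_{j(i)})$. By (3.7), $q_i(z)\le d/2$, and therefore

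$$\psi_{nN}(z)\le c_u-2\nu+nNd/2\le\lambda-4d.$$

The inequality $(A+B)^2\ge A^2/2-B^2$ gives $\sum_{i\le nN}q_i(z+h)\ge\frac\kappa4\mathcal N(h)-nNd/2$. Combining this with (3.10) and $\|\nabla\varphi_u(z)\|\le C\sqrt d$, we find

$$\psi_{nN}(z+h)\ge\lambda-Cd+\tfrac18\|h\|^2.$$

Thus

$$4d\le\lambda-\mu_{nN}\le Cd.\tag{3.12}$$

Moreover, $\psi_{nN}(x)\le\lambda$ implies $\|x-z\|\le C\sqrt d$. For small $d$ it follows that

$$\psi_{nN}(x)\le\lambda\quad\Longrightarrow\quad\|x\|\le\rho_0+1,\quad\|\nabla\varphi_u(x)\|\le C\sqrt d.\tag{3.13}$$

*Third step: tuning the action.* We prove by induction that for each $i\ge i_0$, whatever admissible choices were made before, at least two points $y_i\in r_i\mathbb Z$ give

$$d_i\le\lambda-\mu_i\le2d_i.\tag{3.14}$$

Put $j=j(i)$ and $D=\lambda-\mu_{i-1}$. We claim that

$$D\ge4d_i,\qquad s_jr_i^2\le\frac{d_i^2}{2D}.\tag{3.15}$$

For $i=i_0$ this follows from (3.12) once $\kappa$ is large. For $i>i_0$ it follows from $4d_i\le D\le8d_i$ and $s_jr_i^2=d_i/25$.

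For real $y$, let $H(y)\ge0$ be the value of $\mu_i-\mu_{i-1}$ obtained with $y_i=y$. By (3.11), $H(y)\to\infty$ as $|y|\to\infty$. We need lattice points at which $\sqrt H$ lies in

$$\big[\sqrt{D-2d_i},\ \sqrt{D-d_i}\,\big].\tag{3.16}$$

This interval has length at least $d_i/(2\sqrt D)$.

Let $\chi_j$ equal $1$ on the middle third of $G_j$, vanish outside $G_j$, and be continuous and affine on the other two thirds. Put $h=\chi_je_i$. Then

$$\|\dot h\|_{L^2}^2+\|L\|_{L^1}\|h\|_\infty^2\le12j/T+j/T=s_j.$$

Adding a multiple of $h$ does not change $q_1,\dots,q_{i-1}$, because each of these involves either an earlier interval or a different coordinate. Also $q_i$ is unchanged when $(x,y)$ is replaced by $(x+\tau h,y+\tau)$. Apply this to the minimizer $x$ for the value $y$, and use (3.9). With $p=\varphi_u'(x)h$ we get

$$0\le H(y+\tau)\le H(y)+p\tau+\tfrac12s_j\tau^2\quad\text{for all }\tau\in\mathbb R.$$

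It follows that $p^2\le2s_jH(y)$, and then that $\sqrt H$ is Lipschitz with constant $\sqrt{s_j/2}$. By (3.15), $\sqrt H$ changes by at most $d_i/(2\sqrt D)\le\sqrt{d_i}/4$ between neighbouring lattice points. So it cannot jump over the interval (3.16).

Let $y^*$ be a value taken by $x_{i-1}^i$ on $I_j$. By (3.13) and (3.7),

$$H(y^*)\le\tfrac12\kappa_i(r_i/100)^2\le d_i/50.$$

At a lattice point nearest to $y^*$ we therefore have $\sqrt H<\sqrt{d_i}/2$, which is below (3.16). Walking from this point along the lattice to the right, and then to the left, we find two different admissible points.

*Fourth step: the minimizers stay in the wells.* Fix an admissible sequence $(y_i)$. We show that for $l\ge i_0$ and all $i\le l$,

$$|x_l^i-y_i|\le0.21\,r_i\quad\text{on }I_{j(i)}.\tag{3.17}$$

Since $\psi_{nN}(x_l)\le\mu_l\le\lambda$, both (3.13) and (3.7) apply to $x_l$. It is thus enough to bound the mean of $x_l^i-y_i$ over $I_{j(i)}$ by $r_i/5$ in absolute value.

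If $i>i_0$, then

$$q_i(x_l)\le\psi_l(x_l)-\psi_{i-1}(x_l)\le\mu_l-\mu_{i-1}\le8d_i.$$

By (3.6), the mean of $(x_l^i-y_i)^2$ is at most $r_i^2/25$, as required.

Now let $i\le i_0$. The intervals $I_1,\dots,I_{N+1}$ are at distance at least $T/(6N+6)$ from one another and from $0$ and $T$. Hence there is $h=\chi e_i$, with $0\le\chi\le1$ and $\|h\|\le C$, such that $\chi=1$ on $I_{j(i)}$ and $\chi=0$ on the other $N$ of these intervals. We use $\psi_l'(x_l)h=0$, (3.13), (3.6) and the case already proved. They give

$$\kappa\,\bigg|\frac1{|I_{j(i)}|}\int_{I_{j(i)}}(x_l^i-y_i)\,dt\bigg|\le C\sqrt d+\sum_{k>i_0}\kappa_kr_k\le C\sqrt d=C\sqrt\kappa\,r_i.$$

For large $\kappa$ this proves (3.17).

*Fifth step: passage to the limit.* By (3.17), the functionals $\psi_l$ and $\varphi_u+\sum_{i\le l}\int_0^TW_i$ coincide near $x_l$. So $x_l$ is a critical point of the latter, with value $\mu_l$. By (3.6) these functionals and their derivatives converge uniformly on $H^1_T$ to $\varphi^W_u$ and its derivative.

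For $k\ge l\ge i_0$, (3.11) and (3.14) give

$$\tfrac14\|x_k-x_l\|^2\le\mu_k-\mu_l\le2d_l.$$

Thus $x_l$ converges to a critical point $x$ of $\varphi_u^W$, with value $\lim\mu_l=\lambda$. The limit satisfies (3.17) for all $i$, so it determines the sequence $(y_i)$. By the third step there are continuum many admissible sequences, and (c) follows. □

### 3.3. Remarks on the two cases

**Remark 3.7.** The multiplicity in Theorem 3.6 is not caused by branching of trajectories. By part (b) and Lemma 3.2, the perturbed Cauchy problem is uniquely solvable for every control. We make no claim about the Morse type of the solutions constructed; as in [3], $S_u$ consists of all critical points at the minimax level.

**Remark 3.8.** Minimizers behave differently. Suppose that the limit in (A3) is $+\infty$, that $M$ has nonempty interior, and that $F^1(t,\cdot)$ is injective for almost all $t$. The minimal action is concave in each coordinate $s$, and $p(x)$ is a supergradient for every minimizer $x$. So $p$ is constant on the set of minimizers wherever the derivative in $s$ exists. As in the third step of Theorem 3.4, the minimizer is unique for almost every control, whatever the modulus of continuity. This is the argument of [5, 11].

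**Remark 3.9.** The order $\sqrt\Theta$ in Theorem 3.4(a) cannot be improved. Let $0<\delta\le1/4$ and $q=2^{1/\delta}$, and repeat the construction with $d_i=q^{i_0-i}d$. Taking $k=\lceil2|\log r|/(n\log q)\rceil$ in the first step gives $\Theta\le1.2\cdot10^6\delta^2$.

Choose $y_i$ for $i\le i_0$ as before. For $i>i_0$, the function $\sqrt H$ starts below $\sqrt{d_i}/2$ and changes by at most $\sqrt{d_i/50}$ between lattice points. We can therefore place $\mu_i-\mu_{i-1}$ in either $[d_i,2d_i]$ or $[3d_i,4d_i]$. The increments from index $i$ on add up to at most $8d_i$, so $\mu_l\le\lambda$ and the last two steps again produce critical points.

Two sequences of choices that first differ at index $i$ give critical values at least $d_i-8d_{i+1}\ge d_i/2$ apart. Hence $\dim_H\mathcal A^W_u\ge\log2/\log q=\delta$ for every control.

## 4. The critical modulus and example

Fix $n$, $T$ and a function $\omega\colon(0,1)\to(0,\infty)$. Let $\mathcal C_\omega$ be the class of all systems that satisfy (A1)–(A4) and have $\Omega_\rho(r)=O(\omega(r))$ as $r\to0$ for each finite $\rho$.

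**Theorem 4.1.** *The following statements are equivalent.*

(a) $\liminf_{r\to0}\omega(r)/(r\log^2r)=0$.

(b) *For each system in $\mathcal C_\omega$ and almost every control, $S_u$ is a singleton and $\dim_H\mathcal A_u=0$.*

(c) *Each system in $\mathcal C_\omega$ has a control for which $S_u$ is at most countable.*

(d) *Each system in $\mathcal C_\omega$ has a control for which $\mathcal A_u$ has empty interior.*

*Proof.* Under (a), every system in $\mathcal C_\omega$ has $\Theta=0$, and Theorem 3.4 gives (b). Clearly (b) implies (c) and (d).

If (a) fails, then $r\log^2r=O(\omega(r))$. Take $m=n$ and

$$M=\{|v|\le\tfrac12\},\qquad F^1(t,x)=x,\qquad F^2(t,x)=-\sqrt{1+|x|^2}.\tag{4.1}$$

Here $\varphi_u(a)\le-T|a|/2$, and (A1)–(A5) hold with $\alpha=0$. The perturbed system given by Theorem 3.6 lies in $\mathcal C_\omega$ and violates both (c) and (d). □

The following example shows both cases on one equation.

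**Example 4.2.** Let $n=1$ and $T<2\pi$, and consider

$$\ddot x=-\frac{x}{\sqrt{1+x^2}}+W_x(t,x)+u(t),\qquad|u|\le\tfrac12,\tag{4.2}$$

with the conditions (1.2).

For $W=0$ every control has exactly one periodic solution, by an argument of Lazer [10]. The difference $y$ of two solutions satisfies $\ddot y=-a(t)y$ with $0<a\le1$. Multiplication by $\tilde y-\bar y$ gives

$$\int_0^T(\dot y^2-a\tilde y^2)\,dt+\bar y^2\int_0^Ta\,dt=0,$$

and Wirtinger's inequality yields $y=0$.

For $W=\sum_{k\ge1}4^{-k}\sin(2^kx)$ the force is nowhere differentiable in $x$ [7], so transversality arguments such as those used for the pendulum in [15, 16] do not apply. However,

$$\Omega_\infty(r)\le Tr+T\sum_{k\ge1}\min(r,2^{1-k})=O(r|\log r|).$$

Thus $\Theta=0$. At almost every control the saddle solution is unique and is stable under weak convergence of controls.

Finally, let $W$ be given by Theorem 3.6 for the system (4.1). It can be taken arbitrarily small in $L^1(0,T;C^{1,\theta})$ for any prescribed $\theta<1$. Then the Cauchy problem for (4.2) is still uniquely solvable, but every admissible control has continuum many periodic solutions at the minimax level.
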